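# Fair k-median Clustering with Fair Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a noisy dataset involves two decisions: which points become centers and which are discarded. Quotas control the first. A single outlier budget leaves the second uncontrolled, and a small group can be discarded entirely. We therefore give each of $m$ groups both a center quota and an outlier budget. For the $k$-median objective in general metrics, no polynomial-time constant-factor approximation respecting such budgets was known, even for two groups and no quotas. We give one for every fixed $m$. Our randomized algorithm runs in $n^{O(m^2)}$ time, never violates a constraint, and returns an $O(m^2)$-approximation with probability at least $1-2^{-n}$. Its main tool is a random forest that preserves, in expectation and up to a constant factor, the total distance to any fixed set of centers. For the $k$-center objective and fixed $m$, we improve the known ratio from $O(2^m)$ to $4m-1$.

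## 1 Introduction

Cluster centers often stand in for a dataset that is too large to use directly. Such a summary should represent every demographic group, which motivates quotas on the centers (Kleindessner et al., 2019; Jones et al., 2020). It should also tolerate noise. Amagata (2024) argued that these requirements must be treated together, and studied $k$-center clustering with quotas and one outlier budget.

Outlier removal can itself be unfair. If a group has at most $z$ members and lies far from the rest, a solution that discards $z$ points may discard the whole group. The usual remedy is a separate budget for each group, known as *colorful* clustering or clustering with *fair outliers* (Bandyapadhyay et al., 2019; Almanza et al., 2022).

For a fixed number of groups, this remedy admits constant-factor approximations under the $k$-center objective. Much less is known for the $k$-median objective, which measures how well the average retained point is represented. Existing constant-factor results open extra centers, exceed the budgets, or take time exponential in $k$. Extra centers break the quotas, and extra outliers remove the protection that the budgets were meant to give. We show that none of these compromises is necessary.

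### 1.1 Preliminary

Let $P=P_1\cup\dots\cup P_m$ be a set of $n$ points partitioned into groups. The function $dist$ is symmetric and satisfies the triangle inequality. Distinct points may be co-located. We write $B(v,r)=\{p\in P: dist(p,v)\le r\}$ and $x^+=\max\{x,0\}$. Arithmetic operations and uniform random draws have unit cost.

We are given $k\ge1$, quotas $k_1,\dots,k_m$, and budgets $z_i\le|P_i|$. A set $S\subseteq P$ is *feasible* if $|S|=k$ and $|S\cap P_i|\le k_i$ for all $i$. We assume that a feasible set exists. Put $q_i=|P_i|-z_i$. The *inliers* of $S$ are, for each $i$, the $q_i$ points of $P_i$ nearest to $S$.

**Definition 1** (Fair $k$-median clustering with fair outliers). *Find a feasible $S$ minimizing $cost(S)$, the sum of $dist(p,S)$ over its inliers $p$.*

**Definition 2** (Fair $k$-center clustering with fair outliers). *Find a feasible $S$ minimizing the maximum of $dist(p,S)$ over its inliers $p$.*

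Setting every $k_i=k$ in Definition 1 gives colorful $k$-median. Let $S^*$ be an optimal solution for Definition 1, and let $OPT=cost(S^*)$. Define the *deficit* of group $i$ at radius $t$ by
$$D_i(S,t)=\bigl(q_i-|\{p\in P_i: dist(p,S)\le t\}|\bigr)^+.$$
This counts the inliers of group $i$ that are farther than $t$ from $S$, so
$$cost(S)=\sum_{i=1}^m\int_0^\infty D_i(S,t)\,dt.\tag{1}$$

### 1.2 Standard Tree Embeddings Cannot Give a Constant

Several exact budgets make the problem resemble subset sum, which causes large gaps for natural linear programs (Jia et al., 2020). Dynamic programming handles exact counts, but it needs a tree. Embedding $P$ into a random ultrametric (Fakcharoenphol et al., 2004) and solving the problem there gives an $O(\log n)$-approximation for fixed $m$. To our knowledge, this was the best polynomial-time ratio without violations.

Clustering needs only total distances to a set, rather than all pairwise distances. Ultrametrics cannot preserve even these within a constant.

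**Claim 1.** *There are a constant $c>0$ and arbitrarily large instances on a line with the following property. For every random ultrametric $dist'\ge dist$, some nonempty $S$ has*
$$\mathbb E\sum_{p\in P} dist'(p,S)>c\log\log n\sum_{p\in P} dist(p,S).$$

Proofs omitted from the main text are in Appendix A.

### 1.3 Our Contribution

**Main result.** We obtain a constant ratio for every fixed number of groups.

**Theorem 1.** *There is a randomized $n^{O(m^2)}$ time algorithm for fair $k$-median clustering with fair outliers that always returns exactly $k$ centers, respects every quota $k_i$, and removes at most $z_i$ points from each group $i$. With probability at least $1-2^{-n}$, its cost is $O(m^2)\cdot OPT$.*

**A new tree construction.** The obstacle in Claim 1 disappears for general trees (Corollary 1). We prove a local form of this fact, in which distant outliers contribute nothing to the error. The local form is what allows us to meet the budgets without knowing the inliers.

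**The $k$-center objective.** A small part of our construction reduces the previous ratio of $O(2^m)$ (Anegg et al., 2022) to a linear one.

**Theorem 2.** *Fair $k$-center clustering with fair outliers has a deterministic $(4m-1)$-approximation in $n^{O(m)}$ time. For fixed $m$, the same ratio is achievable in randomized polynomial time when feasibility means independence in an explicitly represented linear matroid.*

## 2 Related Work

**Quotas or one outlier budget.** Without outliers, $k$-median with quotas is a case of matroid median, which has a constant approximation (Krishnaswamy et al., 2011). Without quotas, constant approximations for one outlier budget are due to Chen (2008), Krishnaswamy et al. (2018), and Gupta et al. (2021). For $k$-center with quotas and one budget, the ratio 3 is achievable in polynomial time (Harris et al., 2019; Chakrabarty and Negahbani, 2019). Amagata (2024) approaches this ratio in $O(nk)$ time, with extra outliers and a success probability that decays exponentially in $k$.

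**Fair outliers for $k$-center.** For fixed $m$ and no quotas, Anegg et al. (2020) and Jia et al. (2020) obtain ratios 4 and 3, respectively. Anegg et al. (2022) obtain 7 under one knapsack constraint and $O(2^m)$ under a linear matroid constraint, which includes quotas.

**Fair outliers for $k$-median.** These are the closest results. The rounding of Gupta et al. (2021) handles several coverage constraints, but leaves $O(m)$ fractional centers. Dabas et al. (2025) give bicriteria algorithms that exceed the budgets. Agrawal et al. (2023) obtain $1+2/e+\epsilon$ in time that is fixed-parameter tractable in $k$ and the total number of outliers. Theorem 1 places no restriction on either of these parameters.

**Techniques that we reuse.** Lemma 1 is Blackwell's (1956) approachability argument. Turning a weighted guarantee into a distribution over trees follows Charikar et al. (1998) and Räcke (2008). The sorted greedy step in Lemma 2 comes from the robust center algorithms above. Our selection of balls resembles the filtering of Charikar et al. (2002), and cutting at regularly spaced depths goes back to Klein et al. (1993). The new step is to expose each edge to a cut at only one scale, while keeping every selected ball together.

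## 3 Our Algorithm

We replace $cost$ by a surrogate that dynamic programming can minimize exactly. It has two components. *Nets* certify that $q_i$ points of group $i$ lie within a bounded distance of the centers, with no loss in the count. *Forests* certify that all but a few of the required points can be served cheaply. We nest the two components in one hierarchy.

### 3.1 Nets

Both components use the following balancing lemma.

**Lemma 1.** *Suppose that a procedure, given any $y\in\mathbb R_{\ge0}^d$, returns a possibly random $g\in[-W,W]^d$ with $\mathbb E[y\cdot g]\le0$. Then $T=\lceil dW^2/\eta^2\rceil$ adaptive calls produce vectors whose average has expectation at most $\eta$ in every coordinate.*

*Proof.* Let $G$ be the sum of the vectors returned so far, and call the procedure with $y=G^+$. We have
$$\|(G+g)^+\|^2\le\|G^++g\|^2\le\|G^+\|^2+2y\cdot g+dW^2.$$
After $T$ calls, $\mathbb E\|G^+\|^2\le TdW^2$. Each coordinate of $G/T$ thus has expectation at most $W\sqrt{d/T}\le\eta$. □

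A *$\Gamma$-net* of $P_i$ is a set $V\subseteq P_i$ with pairwise distances greater than $\Gamma$, together with an assignment of each point of $P_i$ to a point of $V$ within distance $\Gamma$. The weight $w(v)$ is the number of points assigned to $v$. It is zero outside $V$.

**Lemma 2.** *In deterministic polynomial time, we can list $\Gamma$-nets of $P_i$ such that every $I\subseteq P_i$ has $w(I)\ge|I|$ in at least one of them.*

*Proof.* Given $y$, repeatedly choose an unassigned point of largest $y$-value, and assign to it all unassigned points within distance $\Gamma$. Then $\sum_v y_vw(v)\ge\sum_v y_v$. Apply Lemma 1 with $g_v=1-w(v)$ and $\eta=1/(2n)$. The average of $w(I)$ over the resulting nets is at least $|I|-1/2$, and $w(I)$ is an integer. □

Different groups use different nets. The next lemma makes them compatible.

**Lemma 3.** *Partition $P$ into cells of diameter at most $\Delta$, and take one $m(2r+\Delta)$-net for each of some groups. For every net point $v$, merge all cells that meet $B(v,r)$. The resulting part containing $v$ contains $B(v,r)$ and lies within distance $(m-1)(2r+\Delta)+r+\Delta$ of $v$. Every part has diameter at most $(m-1)(2r+\Delta)+2(r+\Delta)$.*

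*Proof.* Join two net points if their balls meet a common cell. Joined points are within distance $2r+\Delta$, and the net points in one part form a connected component.

Suppose that a component contains two points of the same group, and take a shortest path between any such pair. Its vertices other than the last belong to distinct groups, so it has at most $m$ edges. This contradicts the separation of the net. Each component therefore has at most $m$ vertices.

A part without net points is an original cell. In any other part, every point is within $r+\Delta$ of one of its net points. The bounds follow. □

### 3.2 Forests

The input consists of a set $A\subseteq P$ of *active* points, a bottom scale $\theta>0$, a top scale $\tau\in\{4\theta,16\theta,\dots\}$, and a partition of $P$ into parts of diameter at most $\theta$. Let $\mathcal T=\{\theta,4\theta,\dots,\tau/4\}$. For now we are also given numbers $y(v,t)\ge0$ for $(v,t)\in A\times\mathcal T$. Lemma 1 will choose them later.

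**Nodes.** Round each positive $y(v,t)$ up to a power of 100, leaving zeros unchanged. Call the result the *price* $\pi(v,t)$. Scan the pairs by increasing price, breaking ties by increasing $t$. Keep $(v,t)$ unless an already kept pair $(v',t')$ has $t'\le t$ and $dist(v,v')\le16t$. Such a pair *represents* $(v,t)$, and a kept pair represents itself.

A kept pair $b=(v,t)$ is a *ball node*, located at $v$, with radius $\rho(b)=t$. We also create one *site* for each input part. It is located at any point of that part and has radius 0 and price $\infty$.

**Fact 1.** *If $b$ is a ball node and another node $x$ has $\rho(x)\le\rho(b)$ and $dist(x,b)\le16\rho(b)$, then $\rho(x)<\rho(b)$ and $\pi(x)>\pi(b)$.*

*Proof.* This is immediate if $x$ is a site. Otherwise, $b$ was scanned before $x$, or $b$ would have been rejected. Equal radii would have caused $x$ to be rejected. The tie-breaking rule now excludes equal prices. □

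**Initial edges.** Each node $x$ takes as its parent a ball node $b$ of strictly lower price that minimizes
$$\max\{dist(x,b),\,16\rho(b),\,16\rho(x)\}.$$
Let $\lambda(x)$ be the smaller of this minimum and $\tau$. If there is no such $b$, then $x$ has no initial parent and $\lambda(x)=\tau$.

**Guards.** A ball node $b$ *guards* $x$ if $\rho(b)>\rho(x)$ and $dist(x,b)\le8\rho(b)$. By Fact 1, a node has at most one guard of each radius, and its guards have lower price than it does. The *mark* $s(x)$ is the smallest radius of a guard of $x$, or $\tau$ if there is none.

**Random cuts.** Perform one round for each $s=\theta,4\theta,\dots,\tau$, in this order.

1. For each node $x$ of mark $s$, let $H(x)$ be the sum of $\lambda$ over the nodes of mark $s$ on the current path from $x$ to its root, including both ends. Give $x$ the interval $(H(x)-\lambda(x),H(x)]$.
2. Draw $\xi_s$ uniformly from $[0,s)$. A node of mark $s$ is *cut* if its interval meets $\xi_s+s\mathbb Z$.
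3. If $s<\tau$, each node just cut takes its guard of radius $s$ as its new parent. If $s=\tau$, it becomes a root.

Prices strictly decrease along edges, so the graph is always a forest. An uncut node has $\lambda(x)<s(x)\le\tau$. In particular, the final roots are exactly the cut nodes of mark $\tau$.

Set $\ell(x)=s(x)$ if $x$ is cut and $\ell(x)=\lambda(x)$ otherwise. If $x'$ is the final parent of $x$, then
$$dist(x,x')\le8\ell(x),\qquad \rho(x')\le\ell(x).\tag{2}$$
The *length* of an edge is the distance between its ends. The next two lemmas hold for every outcome of the draws.

**Lemma 4.** *Consider consecutive nodes on a path toward a root. Suppose that all have mark at most $s$, where $s\in\mathcal T\cup\{\tau\}$, and none is a cut node of mark $s$. Their outgoing edges have total length at most $6s$.*

*Proof.* Let $M$ be the sum of $\lambda$ over the uncut nodes of the sequence. Let $J$ be the sum of the marks of its cut nodes.

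Fix a scale $s'\le s$. Split the sequence into pieces by deleting the cut nodes of mark at least $s'$. Each piece was already a path at the start of round $s'$. The intervals of its nodes of mark $s'$ are therefore contiguous. They avoid $\xi_{s'}+s'\mathbb Z$, so their total length is below $s'$. Hence
$$M\le\sum_{s'\le s}s'\bigl(1+\#\{\text{cut nodes of mark}\ge s'\}\bigr)\le\tfrac43(s+J).$$

The parent of a cut node of mark $s'$ has radius $s'$, and hence mark at least $4s'$. In a maximal run of cut nodes, the marks thus sum to at most $4/3$ times the last mark. If the run is followed in the sequence by an uncut node $x$, that last mark is $\rho(x)\le\lambda(x)/16$. At most one run is not followed by such a node, and its last mark is at most $s/4$. Therefore
$$J\le\tfrac43\Bigl(\frac M{16}+\frac s4\Bigr).$$
The two inequalities give $M\le2s$ and $J\le s/2$. The total length is at most $M+8J\le6s$. □

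Taking $s=\tau$ shows that every path to a root has length at most $6\tau$. The *cell* of a tree is the union of the parts whose sites it contains. Its diameter is at most $12\tau+2\theta\le16\tau$.

**Lemma 5.** *If a site is within distance $2\rho(b)$ of a ball node $b$, then $b$ is its ancestor, and the path between them has length at most $14\rho(b)$.*

*Proof.* Put $s=\rho(b)$, and follow the path $x_0,x_1,\dots$ from the site. The node $b$ guards $x_0$.

Suppose that $b$ guards $x_0,\dots,x_j$ and none of them is a cut node of mark $s$. Their marks are at most $s<\tau$, so $x_{j+1}$ exists. Lemma 4 gives $dist(x_{j+1},b)\le8s$. Moreover, $\rho(x_{j+1})\le\ell(x_j)<s$. Thus $b$ also guards $x_{j+1}$.

The path is finite, so it reaches a cut node of mark $s$ that is guarded by $b$. The parent of this node is $b$. The total length is at most $6s+8s$. □

The *route* of an active point $u$ is the path from the representative of $(u,\theta)$ to its root. For a ball node $b$, let $load(b)$ be $\ell(b)$ times the number of routes through $b$. Pairs that were not kept have load zero.

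**Lemma 6.** *For $C=10^5$,*
$$\mathbb E\sum_{(v,t)}y(v,t)\,load(v,t)\le C\sum_{(v,t)}t\,y(v,t).$$

*Proof.* Fix $u\in A$ with route $x_0,x_1,\dots$. Write
$$\pi_j=\pi(x_j),\quad \ell_j=\ell(x_j),\quad L_j=\theta+\sum_{i<j}\ell_i,\quad Y=\sum_{t\in\mathcal T}t\,\pi(u,t).$$
Since $y\le\pi\le100y$, it suffices to show that $X:=\mathbb E\sum_j\pi_j\ell_j\le1000Y$, and then sum over $u$. By (2) and the choice of $x_0$,
$$dist(u,x_j)\le16L_j,\qquad\rho(x_j)\le L_j.\tag{3}$$

*Initial edges.* Let $t_j$ be the least $t\in\mathcal T$ with $\pi(u,t)<\pi_j$, or $\tau$ if there is none. If $t_j<\tau$, the representative of $(u,t_j)$ was a candidate parent of $x_j$. In both cases, (3) gives
$$\lambda(x_j)\le16(L_j+t_j).\tag{4}$$
Because $\pi_j\le\pi(u,\theta)$, we have $t_j\ge4\theta$ and $\pi_j\le\pi(u,t_j/4)$. Prices fall by a factor of at least 100 at each step. Grouping the indices by $t_j$ therefore yields
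$$\sum_j\pi_jt_j\le8Y.\tag{5}$$

*Cuts.* Condition on the history, meaning the nodes $x_0,\dots,x_j$ and which of $x_0,\dots,x_{j-1}$ are cut. Let $s=s(x_j)$. If $s\le2L_j$, then $\ell_j\le2L_j$.

Otherwise, no earlier node of the route is cut with mark at least $s$. For $s'\ge s$, let $M_{s'}$ be the sum of $\lambda$ over the earlier nodes of mark $s'$. Whenever the rounds before $s'$ agree with the history, $x_0,\dots,x_j$ is a path at the start of round $s'$. The intervals of those earlier nodes are then contiguous. So round $s'$ agrees with the history with probability $1-M_{s'}/s'$, whatever else happened before it.

In particular, the rounds after $s$ contribute the same factor whether or not $x_j$ is cut. In round $s$, the interval of $x_j$ is hit with probability at most $\lambda(x_j)/s$. Since $M_s\le L_j<s/2$,
$$\Pr[x_j\text{ is cut}\mid\text{history}]\le\frac{\lambda(x_j)}{s-M_s}\le\frac{2\lambda(x_j)}s.$$
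The conditional expectation of $\ell_j$ is then at most $3\lambda(x_j)$. By (4), in both cases,
$$\mathbb E[\ell_j\mid\text{history}]\le48(L_j+t_j).$$

*Summation.* The decrease of the prices also gives
$$\sum_j\pi_jL_j\le2Y+\frac1{99}\sum_j\pi_j\ell_j.$$
The history determines $\pi_j$, $L_j$ and $t_j$. Together with (5), we obtain $X\le48(10Y+X/99)$. As $X$ is finite, $X\le1000Y$. □

We now eliminate $y$. Apply Lemma 1 with $\eta=1$ to the coordinates $load(v,t)/t-C$. When it supplies a vector $y'$, build a forest with $y(v,t)=y'(v,t)/t$. Choose one of the resulting forests uniformly at random, and call it the *balanced forest*. Loads are at most $n\tau$, so this takes time polynomial in $n$ and $\tau/\theta$. It ensures that
$$\mathbb E[load(v,t)]\le(C+1)\,t\qquad\text{for every }(v,t)\in A\times\mathcal T.\tag{6}$$

For a set $S$ of centers, we use the following terms.

- A site is *open* if its part meets $S$. A tree is *open* if it has an open site.
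- A ball node $b$ is *satisfied* if an open site below it has a path to $b$ of length at most $14\rho(b)$.
- $Q(S)$ is the set of active points whose routes lie in open trees.
- $pen(S)$ is the total load of the unsatisfied ball nodes in open trees.

A center within distance $t$ of $v$ has its site within distance $t+\theta\le2t$ of $v$. By Lemma 5,
$$\text{an unsatisfied ball node }(v,t)\text{ has }dist(v,S)>t.\tag{7}$$

**Lemma 7.** *(i) For every outcome and every nonempty $S$,*
$$\sum_{u\in Q(S)}(dist(u,S)-31\theta)^+\le31\,pen(S).$$
*(ii) Fix a nonempty $S$ before drawing the balanced forest, and let $U=\{u\in A:dist(u,S)\le\tau\}$. Then*
$$\mathbb E\bigl[pen(S)+\tau|U\setminus Q(S)|\bigr]\le(C+1)\sum_{t\in\mathcal T}t\,\bigl|\{v\in A:t<dist(v,S)\le16\tau\}\bigr|.$$

*Proof.* (i) Let $u\in Q(S)$. If $x_j$ is the first satisfied node on its route, (3) gives $dist(u,S)\le16L_j+14L_j+\theta\le31L_j$. If no node is satisfied, then $dist(u,S)\le17\theta+12\tau$, and the root has $\ell=\tau$. In both cases, $dist(u,S)-31\theta$ is at most 31 times the sum of $\ell$ over the unsatisfied nodes of the route. Sum over $u$.

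(ii) The route of each $u\in U\setminus Q(S)$ contributes $\tau$ to the load of the root of a tree that is not open. This root is unsatisfied and lies within $\tau+16\theta+6\tau\le16\tau$ of $S$. Every node of an open tree lies within $12\tau+\theta\le16\tau$ of $S$. The quantity in brackets is thus at most the total load of the unsatisfied ball nodes within $16\tau$ of $S$. Apply (7) and (6). □

The right side of (ii) ignores all points farther than $16\tau$ from $S$. We will activate a group only at scales where its remaining points are inliers of $S^*$.

### 3.3 Fairness Satisfaction and Time Cost

We guess $\sigma_i$, the largest distance from $S^*$ to an inlier of group $i$, with $\sigma_i=0$ if $q_i=0$. Let $\delta=\max_i\sigma_i/n$. If every $\sigma_i$ is zero, take $\delta=d_{\min}/(8m)$ instead, where $d_{\min}$ is the smallest positive distance. (If there is no positive distance, the problem is trivial.)

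Let $K$ be the least power of 4 with $K\ge256m$. Let $r_i$ be the least of $\delta,\delta K,\delta K^2,\dots$ that is at least $\sigma_i$. List the distinct values among all $r_i$ and $r_i/K$ as $R_1<\dots<R_h$, where $h\le2m$, and set $R_0=\delta/K^2$. Stage $a$ uses
$$\theta_a=\frac{KR_{a-1}}{64},\qquad\tau_a=\frac{R_a}{16},\qquad A_a=\bigcup_{i:\,\sigma_i>R_a}P_i.$$

**Algorithm 1: FAIR $k$-MEDIAN WITH FAIR OUTLIERS**

```
1: for each guess (σ_1, ..., σ_m) of pairwise distances do
2:   for each choice of one 3m·r_i-net per group i from Lemma 2 do
3:     repeat n times
4:       start with the partition of P into singletons
5:       for a = 1, ..., h do
6:         draw a balanced forest for A_a, θ_a, τ_a and the partition
7:         replace the partition by the cells of this forest
8:         merge as in Lemma 3, with r = Δ = R_a,
             using the nets of the groups with r_i = R_a
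9:       record a feasible certified set minimizing Φ, if one exists
10: return the recorded set of least cost
```

The stages fit together. The ratio $\tau_a/\theta_a$ is a power of 4 and is at least 4. The cells in line 7 have diameter at most $16\tau_a=R_a$. The parts after line 8 have diameter at most $4mR_a\le KR_a/64$, which is the next bottom scale.

It remains to define line 9. A net point of group $i$ is *covered* if its part, just after the merge with $R_a=r_i$, meets $S$. The set $S$ is *certified* if, for every $i$, the covered net points of group $i$ have total weight at least $q_i$. Points assigned to a covered net point lie within $3mr_i+4mr_i$ of $S$. Thus
$$D_i(S,7mr_i)=0\quad\text{for every certified }S\text{ and every }i.\tag{8}$$
With $pen_a$ and $Q_a$ referring to stage $a$, the surrogate is
$$\Phi(S)=\sum_{a=1}^h\Bigl[pen_a(S)+\tau_a\sum_{i:\,\sigma_i>R_a}\bigl(q_i-|Q_a(S)\cap P_i|\bigr)^+\Bigr].$$

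**Proposition 1.** *Line 9 can be solved exactly, and Algorithm 1 runs in $n^{O(m^2)}$ time.*

*Proof.* Discard the trees without sites, as they are never open. Each part formed in stage $a$ is a site of stage $a+1$. Make it the parent of the roots of its constituent trees. Treat the final parts in the same way, and join them under one root. This gives a tree of polynomial size, in which the sites of stage 1 are the points of $P$.

The *signature* of a choice of centers below a node records:

- the number of centers from each group;
- the covered net weight of each group accumulated so far;
- the contribution to $|Q_a\cap P_i|$ accumulated so far, for every $a$ and $i$;
- the shortest path length down to an open site of the current stage, or $\infty$.

There are $n^{O(m^2)}$ signatures. For each, store a choice with the least accumulated penalty.

Combine children one at a time, adding counts and penalties and taking the minimum path length. At a ball node, this length tells us whether to add its load. At the root of a stage's tree, reset the penalty to zero if there is no center below. Otherwise, add to the counts the active points whose routes end there. At a merged part containing a center, add the weights of the net points used in that merge and reset the path length to zero.

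Every update depends only on signatures, so keeping the least penalty is valid. At the top, the signature determines feasibility, certification, and all terms of $\Phi$ other than the penalty.

There are $n^{O(m)}$ choices in lines 1–2. Finally, $\tau_a/\theta_a=O(K^2n)$, so each forest takes polynomial time. □

Only feasible sets are recorded. For the returned set, we remove the $z_i$ farthest points of each group, retaining any that are centers. Every quota and budget therefore holds regardless of the random draws.

### 3.4 Approximation Bound and Success Probability

**Lemma 8.** *Every certified $S$ satisfies $cost(S)\le112mK\,\Phi(S)+7mn\delta$.*

*Proof.* By (8), a group with $r_i=\delta$ costs at most $7m\delta|P_i|$.

Consider a group with $r_i>\delta$. It is active exactly in stages $1,\dots,e$, where $R_e=r_i/K$. By (8), its integral in (1) ends at $7mr_i$. Split the range into
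$$[0,31\theta_1],\qquad[31\theta_a,31\theta_{a+1}]\ \ (a<e),\qquad[31\theta_e,7mr_i].$$
The first interval contributes at most $\delta|P_i|$. The interval starting at $31\theta_a$ has length at most $112mK\tau_a$. On this interval, use
$$D_i(S,t)\le\bigl(q_i-|Q_a(S)\cap P_i|\bigr)^++|\{u\in Q_a(S)\cap P_i:dist(u,S)>t\}|.$$
The second term integrates to at most $\sum_{u\in Q_a(S)\cap P_i}(dist(u,S)-31\theta_a)^+$. By Lemma 7(i), these sums total at most $31\,pen_a(S)$ over all groups. Summing over the stages proves the lemma. □

**Lemma 9.** *For the correct guess and some choice of nets, $S^*$ is certified in every outcome, and $\mathbb E\,\Phi(S^*)\le\frac43(C+1)\,OPT$.*

*Proof.* For group $i$, choose the net supplied by Lemma 2 for $I=\{v\in P_i:dist(v,S^*)\le r_i\}$. This set has at least $q_i$ points. By Lemma 3, all its net points are covered. Hence $S^*$ is certified. These choices do not depend on any random draw.

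Suppose that group $i$ is active in stage $a$. Since $16\tau_a<\sigma_i$, fewer than $q_i$ of its points lie within $16\tau_a$ of $S^*$. For $t\le\tau_a$, this implies
$$|\{v\in P_i:t<dist(v,S^*)\le16\tau_a\}|\le D_i(S^*,t).$$
With $U$ as in Lemma 7(ii), we also have
$$\bigl(q_i-|Q_a(S^*)\cap P_i|\bigr)^+\le D_i(S^*,\tau_a)+|(U\setminus Q_a(S^*))\cap P_i|.$$
Apply Lemma 7(ii), conditioned on the earlier stages. The expected contribution of stage $a$ to $\Phi(S^*)$ is at most
$$(C+1)\sum_{t\in\{\theta_a,4\theta_a,\dots,\tau_a\}}t\sum_iD_i(S^*,t).$$
All these scales have the form $\delta4^j$, and no two stages share one. Monotonicity gives $tD_i(S^*,t)\le\frac43\int_{t/4}^tD_i(S^*,x)\,dx$. The intervals $(t/4,t]$ are disjoint, so (1) completes the proof. □

*Proof of Theorem 1.* By Lemma 9, some set is always recorded. Section 3.3 gives feasibility and the running time.

Consider the guess and nets of Lemma 9. If $OPT=0$, then $7mr_i<d_{\min}$ for all $i$, and (8) shows that the recorded set has cost zero. Otherwise, $n\delta\le OPT$. By Markov's inequality, each repetition has $\Phi(S^*)\le\frac83(C+1)\,OPT$ with probability at least $1/2$. The recorded set has no larger surrogate value. Since $K<1024m$, Lemma 8 then bounds its cost by $O(m^2)\cdot OPT$. All $n$ repetitions fail with probability at most $2^{-n}$. □

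### 3.5 Discussion

**Why $m$ is fixed.** If $m$ is part of the input, no finite ratio is achievable in polynomial time unless P = NP, or NP = RP for randomized algorithms. Anegg et al. (2020) observed this obstacle for $k$-center. Given a set cover instance, place the sets at mutual distance 1. At each set, put one point of group $i$ for each element $i$ that it contains. With $q_i=1$ and $k_i=k$, cost zero is achievable exactly when $k$ sets cover all elements.

**Other fairness rules.** The dynamic program records the exact number of centers from each group, and there are at most $(n+1)^m$ budget vectors. Theorem 1 therefore extends to any efficiently checkable rule on these two vectors. Examples include lower quotas and a single total budget.

**Trees without outliers.** Our construction gives the following counterpart to Claim 1.

**Corollary 1.** *For every $P$, there is a random edge-weighted tree $T$ whose vertices include $P$, such that $dist_T\ge dist$ on $P$ and every nonempty $S\subseteq P$ satisfies*
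$$\mathbb E\sum_{p\in P}dist_T(p,S)\le O(1)\sum_{p\in P}dist(p,S).$$

**Limitations.** The constants and running time are large, and we make no claim of practical efficiency. The proof does not cover $k$-means: Lemma 6 balances a cut of cost $s$ against a probability of order $\lambda/s$, and this fails for squared distances.

## 4 Conclusion

For any fixed number of groups, center quotas and group-wise outlier budgets can be met exactly in polynomial time, with $k$-median cost within a constant factor of optimal. The forests lose only an absolute constant, and the dependence of the ratio on $m$ comes from combining the nets. Removing this dependence and treating squared distances remain open.

## A Missing Proofs

### A.1 Proof of Claim 1

Place $2^j$ points at position $j$, for $j=1,\dots,h$, so that $h=\Theta(\log n)$. Suppose that $dist'$ separates two co-located points with positive probability. Then some set with one point per position has zero true cost and positive expected cost, and we are done. We may therefore regard $dist'$ as an ultrametric on the positions.

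For $j<h$, let $S_j$ contain all points to the right of position $j$. Its true total distance is $\sum_{i\le j}2^i(j+1-i)<4\cdot2^j$.

For $t\ge0$, the relation $dist'\le t$ is an equivalence relation with at least $h/(t+1)$ classes. If $j<h$ is the rightmost position of its class, then $dist'(j,S_j)>t$. Hence
$$\sum_{j<h}dist'(j,S_j)\ge\int_0^{h-1}\Bigl(\frac h{t+1}-1\Bigr)dt\ge h(\ln h-1).$$
Some $j$ thus has $\mathbb E\,dist'(j,S_j)\ge\ln h-1$. The $2^j$ points at that position prove the claim. □

### A.2 Proof of Theorem 2

Guess the optimal radius $r$, and try every choice of one $2mr$-net per group from Lemma 2. Apply Lemma 3 to the singletons, with $\Delta=0$. Give each part the vector of its net weights, with one coordinate per group.

For the right nets, the parts met by an optimal solution have total weight at least $(q_1,\dots,q_m)$. Conversely, any set with this property serves $q_i$ points of each group $i$ within distance $2mr+(2m-1)r$.

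Under quotas, such a set is found by a dynamic program over the parts. It tracks $m$ center counts and $m$ weights, and takes $n^{O(m)}$ time.

For a linear matroid, we use Anegg et al. (2022, Theorem 4). Its input is a universe with a constant number of unary weight functions and requirements, and an explicitly represented linear matroid whose elements are associated with subsets of the universe. Suppose that some independent set meets the requirements using only one representative from each of its subsets. Then a randomized polynomial-time algorithm finds an independent set whose union meets the requirements.

Take the parts as the universe, and associate each point with the singleton consisting of its part. The assumption holds for the right guess and nets. Return the best feasible set found. □

### A.3 Proof of Corollary 1

Draw a balanced forest with $A=P$, singleton parts, $\theta<d_{\min}/16$, and $\tau$ at least the diameter of $P$. Join all roots to one of them, and identify each point with its site. Every edge has its true length, so $dist_T\ge dist$.

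The first node of the route of $u$ is co-located with $u$. By Lemma 5, their tree distance is at most $14\theta<d_{\min}$, and is therefore zero. For the same reason, $dist_T(u,S)=0$ if this first node is satisfied.

If the first satisfied node is $x_j$ with $j\ge1$, then (2) gives $dist_T(u,S)\le22\sum_{i<j}\ell(x_i)$. If no node is satisfied, then $dist_T(u,S)\le14\tau$, and the root of the route has $\ell=\tau$.

Thus $\sum_u dist_T(u,S)$ is at most 22 times the total load of the unsatisfied nodes. By (6) and (7), its expectation is at most
$$22(C+1)\sum_{v\in P}\ \sum_{t\in\mathcal T:\,t<dist(v,S)}t\ \le\ 30(C+1)\sum_{v\in P}dist(v,S).\qquad□$$
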